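# Robust Improvement of Confidence Regions for a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence regions for the $p\times p$ scale matrix of a linear model with a rotationally invariant error density and $n\ge p\ge2$ residual degrees of freedom. A single explicit prior gives, for every such density, orthogonally equivariant regions that maximize the minimum coverage probability under a bound on invariant volume. If the residual likelihood is positive and continuous, these regions strictly improve on the best triangular equivariant region and on all affine equivariant regions based on the residuals that obey the same bound. A subregion then has exact coverage and strictly smaller volume for every sample. For the shape matrix the same conclusions hold with an unknown generator, both in the elliptically contoured model and for independent elliptical observations with known center.

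## 1. Introduction.

Let the $N\times p$ matrix of observations satisfy

$$y=A\beta+e,\qquad e=Z\Sigma^{1/2},\tag{1.1}$$

where $A$ is a known $N\times m$ matrix of rank $m\ge0$, and $\beta$ and the positive definite matrix $\Sigma$ are unknown. Throughout, $n=N-m\ge p\ge2$. The matrix $Z$ has a density $q$ such that

$$q(Z\Gamma)=q(Z)\qquad\text{for all }\Gamma\in O(p).\tag{1.2}$$

One example is the elliptically contoured distribution (ECD), $q(Z)=f(\operatorname{tr}Z^tZ)$, whose rows are dependent except under normality. Another is a sample of independent elliptical rows, $q(Z)=\prod_if(Z_iZ_i^t)$. No moments are assumed.

Under normality and Stein's loss, the sample covariance matrix is dominated by the triangular equivariant minimax estimator of James and Stein (1961). That estimator is in turn dominated by an orthogonally equivariant estimator due to Stein and to Dey and Srinivasan (1985). Kubokawa and Srivastava (1999) showed that both improvements persist in the ECD model. Their method, also used in later work such as Haddouche, Fourdrinier and Mezoued (2020), is an integration by parts that needs the density to be a function of a single trace.

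This paper asks whether there are robust improvements of the same kind for confidence regions. For a normal mean, the passage from point estimation to confidence sets was begun by Stein (1962), and explicit improvements were proved by Hwang and Casella (1982) and Tseng and Brown (1997); see Casella and Hwang (2012) for a survey. For a single variance, Cohen (1972) obtained improved intervals by using the sample mean. Optimal equivariant regions are treated by Hooper (1982), and their minimaxity under a solvable group belongs to the Hunt–Stein theory [Kiefer (1957), Bondar and Milnes (1981)]. For $\Sigma$ this theory gives a minimax region that depends on the coordinate system. We know of no earlier region that dominates it, even under normality. (The recent preprint arXiv:2612.47163 also concerns optimal exact inference in the normal case. We have not been able to compare with its full text, and we claim no priority for optimality within equivariant classes.)

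Our answer rests on the prior whose density with respect to invariant volume is

$$\pi_*(\Sigma)=\prod_{i=1}^p\sigma_i^{-(p+1-2i)/2},\tag{1.3}$$

where $\sigma_1\ge\dots\ge\sigma_p$ are the eigenvalues of $\Sigma$. It is the pointwise minimum of the right Haar priors of all the triangular groups. We show that its highest posterior density regions of given volume are minimax for every density (1.2). When the likelihood is positive and continuous, they improve strictly on the triangular minimax region. The proof uses no integration by parts, and so it covers independent rows in every dimension.

For unknown $f$ we obtain distribution-free minimax regions for the shape $\Sigma/|\Sigma|^{1/p}$. With independent rows and known center, this is a finite-sample counterpart of the asymptotic minimax property of the estimator of Tyler (1987).

## 2. Main results.

An orthogonal transformation of the rows reduces (1.1) to an $m\times p$ matrix $x$, with a free location parameter $\theta$, and an $n\times p$ residual matrix $z$. The density of $z$ is $|\Sigma|^{-n/2}q_0(z\Sigma^{-1/2})$, where $q_0$ is a finite version of the marginal density satisfying (1.2). Write

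$$S=z^tz=H\operatorname{diag}(l_1,\dots,l_p)H^t,\qquad l_1\ge\dots\ge l_p,\quad H\in O(p).$$

Let $\mathcal P$ be the set of positive definite matrices and $\mathcal P_1$ the subset with determinant one. Volume on $\mathcal P$ is measured by $\mu(d\Sigma)=|\Sigma|^{-(p+1)/2}d\Sigma$. The volume of $C\subset\mathcal P_1$, also written $\mu(C)$, is that of $\{s\Sigma:\Sigma\in C,\ 0\le\log s\le1\}$.

We treat three problems together. Each has a parameter space $\Theta$, a statistic $w$ of rank $p$, and a density $\mathcal L(\Sigma;w)$ of $w$. In Problems II and III the letter $\Sigma$ denotes the shape matrix.

**Problem I** (scale matrix, any known $q$). Here $\Theta=\mathcal P$, $w=z$ and
$$\mathcal L(\Sigma;w)=|\Sigma|^{-n/2}q_0(w\Sigma^{-1/2}).$$

**Problem II** (shape, ECD with unknown $f$). Here $\Theta=\mathcal P_1$, $w=z/(\operatorname{tr}S)^{1/2}$ and
$$\mathcal L(\Sigma;w)=(\operatorname{tr}\Sigma^{-1}w^tw)^{-np/2}.$$

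**Problem III** (shape, independent elliptical rows with unknown $f$, $m=0$). Here $\Theta=\mathcal P_1$, $w$ has rows $w_i=z_i/\|z_i\|$ and
$$\mathcal L(\Sigma;w)=\prod_{i=1}^n(w_i\Sigma^{-1}w_i^t)^{-p/2}.$$

The dominating measure $dw$ is Lebesgue measure in Problem I. In the other two it is the uniform distribution on a sphere or a product of spheres, and $\mathcal L$ is an angular Gaussian density, free of $f$. Strict inequalities will require the following condition.

**(R)** For every $w$, the function $\mathcal L(\cdot\,;w)$ is positive and continuous.

Condition (R) always holds in Problems II and III. In Problem I it holds if $q_0$ is positive and continuous. This includes normal errors and any $q$ with Lipschitz logarithm, such as independent multivariate $t$ rows.

Let $G$ be the group of nonsingular $p\times p$ matrices, restricted to determinant $\pm1$ when $\Theta=\mathcal P_1$. It acts by $g\cdot\Sigma=g\Sigma g^t$ and by $g\cdot w=wg^t$, renormalized in Problems II and III. The action preserves $\mu$ and the null sets of $dw$, and

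$$\mathcal L(g\cdot\Sigma;g\cdot w)=J(g,w)\,\mathcal L(\Sigma;w)\tag{2.1}$$

with $J>0$ free of $\Sigma$. All regions are assumed jointly measurable in the data and the parameter. A region is *affine equivariant* if $C(g\cdot w)=g\cdot C(w)$ for all $g\in G$. The usual regions are of this kind. They include likelihood ratio regions and regions defined through the eigenvalues of $\Sigma^{-1}\hat\Sigma$, where $\hat\Sigma$ is the sample covariance matrix or Tyler's estimator, suitably normalized.

Fix a volume bound $v(w)\in(0,\infty)$ with $v(g\cdot w)=v(w)$ for all $g\in G$. It may be a constant, or the volume of an affine equivariant region that we wish to improve. For a prior density $\pi$ with respect to $\mu$, put

$$h_\pi=\mathcal L\pi,\qquad R_\pi(\Sigma;w)=\mu\{\Sigma':h_\pi(\Sigma';w)\ge h_\pi(\Sigma;w)\},$$

$$C_\pi(w)=\{\Sigma:R_\pi(\Sigma;w)\le v(w)\}.\tag{2.2}$$

This highest posterior density region is an increasing union of level sets of volume at most $v(w)$. Hence $\mu(C_\pi(w))\le v(w)$.

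For $\Gamma\in O(p)$ define

$$\pi_\Gamma(\Sigma)=|\Sigma|^{(p-1)/2}\prod_{k=1}^{p-1}|(\Gamma^t\Sigma\Gamma)_k|^{-1},\tag{2.3}$$

where the subscript $k$ denotes the leading $k\times k$ block. We write $h_\Gamma,R_\Gamma,C_\Gamma$ when $\pi=\pi_\Gamma$, and $h_*,R_*,C_*$ when $\pi=\pi_*$. The *triangular region* is $C_I$.

Let $B\subset G$ be the group of lower triangular matrices with positive diagonal. The map $b\mapsto bb^t$ identifies $B$ with $\Theta$, and

$$\pi_I(b\cdot\Sigma)=\pi_I(\Sigma)\prod_ib_{ii}^{2i-p-1},\qquad b\in B.\tag{2.4}$$

Under this identification $\rho=\pi_I\mu$ is a right Haar measure on $B$. From (2.1) and (2.4),

$$R_I(b\cdot\Sigma;b\cdot w)=R_I(\Sigma;w),\qquad R_\Gamma(\Sigma;w)=R_I(\Gamma^t\cdot\Sigma;\Gamma^t\cdot w).\tag{2.5}$$

It follows that

$$P_\Sigma\{\Sigma\in C_\Gamma(w)\}=P_I\{I\in C_I(w)\}=:\gamma\qquad\text{for all }\Sigma\text{ and }\Gamma.\tag{2.6}$$

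We also need a statistic $T(w)\in B$ with $T(b\cdot w)=bT(w)$. In Problem I take the Cholesky factor of $w^tw$, and in Problem II rescale it to determinant one. In Problem III first divide each row of $w$ by the absolute value of its first coordinate, which is nonzero outside a $B$-invariant null set, and then proceed as in Problem II.

**LEMMA 1.** (a) *If the region $C$ is equivariant under $B$, then for every Borel set $U\subset B$,*

$$\int_{T(w)\in U}\int_{C(w)}h_I\,d\mu\,dw=\rho(U)\,P_I\{I\in C(w)\}.\tag{2.7}$$

(b) *Almost every $w$ is regular, meaning that $\int h_I\,d\mu<\infty$ and $\mu\{h_I=c\}=0$ for every $c>0$.*

(c) *For regular $w$, the set $C_I(w)$ maximizes $\int_Ch_I\,d\mu$ subject to $\mu(C)\le v(w)$. Under* (R), *it has the form $\{h_I\ge c\}$ with $c>0$, has volume $v(w)$, and is the only maximizer up to null sets.*

The proof is in the Appendix. For regular $w$ and constant $v$, the maximum in (c) increases continuously with $v$ from $0$ to $\int h_I\,d\mu$. By (2.7), every level $\gamma\in(0,1)$ is therefore attained by some constant $v$.

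The next result corresponds to the improvement of James and Stein on the sample covariance matrix. Part (a) is a Hunt–Stein argument, which we give in full because it must allow for an unknown generator. Tsukuma and Kubokawa (2015) use truncated invariant priors similarly in point estimation.

**PROPOSITION 1.** (a) *Let $C(y)$ be any region, based on all the data, with $\mu(C(y))\le v(w)$. Then the infimum of its coverage probability is at most $\gamma$. The infimum is over $(\beta,\Sigma)$ in Problem* I, *over $\beta$ and the full scale matrix for any fixed $f$ in Problem* II, *and over $(\Sigma,f)$ in Problem* III.

(b) *Under* (R), *every affine equivariant region $C(w)$ with $\mu(C(w))\le v(w)$ has constant coverage probability strictly less than $\gamma$.*

Accordingly, a region that obeys the volume bound and has coverage at least $\gamma$ everywhere is called *minimax*.

**PROOF.** (a) The group $B$ is solvable, hence amenable. So there are compact sets $U_j$ of positive measure with $\rho(U_j\setminus U_jb)/\rho(U_j)\to0$ for each $b\in B$ [Bondar and Milnes (1981)].

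Suppose first that $C$ depends only on $w$. Split the coverage event according to whether $T(w)\in U_j$. Lemma 1 gives

$$\begin{aligned}\int_{U_j}P_{bb^t}\{bb^t\in C\}\,\rho(db)&\le\int_{T(w)\in U_j}\int_{C(w)}h_I\,d\mu\,dw+\int_{U_j}P_I\{bT(w)\notin U_j\}\,\rho(db)\\&\le\gamma\rho(U_j)+E_I\,\rho\big(U_j\setminus U_jT(w)^{-1}\big).\end{aligned}$$

Thus, if $\Sigma$ is drawn from the normalized restriction of $\rho$ to $U_j$, the average coverage is at most $\gamma+\varepsilon_j$. Here $\varepsilon_j$ does not depend on $C$, and $\varepsilon_j\to0$ by bounded convergence. By conditioning, the same bound holds if $C$ also uses noise independent of $(\Sigma,w)$.

To handle the rest of the data, we use an elementary fact. If $\eta\sim N(0,s^2I)$ is independent of a pair $(X,\xi)$, then the total variation distance between the laws of $(X,\xi+\eta)$ and $(X,\eta)$ is at most $E\min(1,\|\xi\|/s)$. This tends to zero as $s\to\infty$.

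In Problem I, give $\theta$ the law of $\eta$. Then $x$ can be replaced by independent noise at an arbitrarily small cost in average coverage.

In Problem II, let the full scale matrix be $e^{2\eta}\Sigma$ with $\eta$ scalar. First remove $x$ as in Problem I. The remaining data are $w$ and $\frac12\log\operatorname{tr}S$. The latter is shifted by $\eta$, so it too can be replaced by noise.

In Problem III, start with normal rows and multiply the $i$th row by $e^{\eta_i}$. The new rows are independent and have a common elliptical density with the same shape. The vector $(\log\|z_i\|)$ is shifted by $\eta$ and can be replaced by noise.

In each case the infimum of the coverage is at most $\gamma+\varepsilon_j$ for every $j$.

(b) By (2.7) and Lemma 1(c), the coverage of $C$ is at most $\gamma$. Equality forces $C(w)=C_I(w)$ up to a $\mu$-null set, for almost every $w$. Suppose this holds. By orthogonal equivariance, (2.5) and Fubini's theorem, there is a $w$ such that $\mu(C(w))=v(w)$ and, for almost every $\Gamma$,

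$$C(w)=\{h_\Gamma(\cdot\,;w)\ge c_\Gamma\}\quad\text{up to a null set,}\qquad c_\Gamma>0.$$

Let $F_1$ and $F_0$ be the supports of the restrictions of $\mu$ to $C(w)$ and to its complement. These closed sets have positive measure and cover $\Theta$. By continuity, $h_\Gamma=c_\Gamma$ on $F_0\cap F_1$. Hence for $\Sigma,\Sigma'\in F_0\cap F_1$ the ratio $\pi_\Gamma(\Sigma)/\pi_\Gamma(\Sigma')$ is constant for almost all $\Gamma$, and so for all $\Gamma$.

Rotating the first two columns of $\Gamma$ changes only the factor $k=1$ in (2.3). Therefore $u^t\Sigma u/u^t\Sigma'u$ is constant on every great circle, and $\Sigma'$ is proportional to $\Sigma$. So $F_0\cap F_1$ lies in one ray of $\mathcal P$, or is at most one point of $\mathcal P_1$. The complement of that ray or point is connected, yet $F_0$ and $F_1$ split it into two nonempty, disjoint, relatively closed sets. This is a contradiction. □

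To improve on $C_I$ we use the following description of $\pi_*$. Averages of right Haar priors have been considered before [Berger and Sun (2008)]; here their minimum is needed.

**LEMMA 2.** (a) *We have $\pi_*\le\pi_\Gamma$, with equality exactly on the set $\mathcal N_\Gamma$ of those $\Sigma$ for which $\Gamma^t\Sigma\Gamma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. This set is closed and $\mu$-null, and its complement in $\Theta$ is connected.*

(b) *Assume* (R). *For any $w$, $\Gamma$, $c$ and $0<u<\infty$,*

$$\mu\{h_\Gamma>c\}\le u\quad\Longrightarrow\quad\mu\{h_*\ge c\}<u.$$

**PROOF.** (a) By interlacing, $|(\Gamma^t\Sigma\Gamma)_k|\le\sigma_1\cdots\sigma_k$. Substituting these bounds in (2.3) gives (1.3). If equality holds for every $k$, the $k$th block has eigenvalues $\sigma_1,\dots,\sigma_k$. Comparing traces shows that the diagonal entries are $\sigma_1,\dots,\sigma_p$. Comparing Frobenius norms then shows that the other entries vanish.

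The matrix logarithm maps $\Theta$ diffeomorphically onto a vector space. It maps $\mathcal N_\Gamma$ onto a closed proper subset of a hyperplane. Such a set is null and has connected complement.

(b) Put $\Omega=\Theta\setminus\mathcal N_\Gamma$. On $\Omega$ we have $h_*<h_\Gamma$. So the relatively closed set $F=\Omega\cap\{h_*\ge c\}$ is contained in the open set $O=\Omega\cap\{h_\Gamma>c\}$.

If $F\ne O$, then $O\setminus F$ is nonempty and open, and $\mu(F)<\mu(O)\le u$. If $F=O$, connectedness makes this set either empty or all of $\Omega$. The second case is excluded because $\mu(\Omega)=\infty$. □

Choose a Borel map $\Sigma\mapsto\Gamma(\Sigma)$ with $\Sigma\in\mathcal N_{\Gamma(\Sigma)}$, that is, an ordered matrix of eigenvectors. Define

$$C^E(w)=\{\Sigma:\Sigma\in C_{\Gamma(\Sigma)}(w)\}.\tag{2.8}$$

Thus each candidate $\Sigma$ is tested with the triangular region built on its own principal axes. The region $C_*$ is orthogonally equivariant. So is $C^E$, apart from the null set of matrices with repeated eigenvalues.

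**THEOREM 1.** *In each of Problems* I–III, *for all $n\ge p\ge2$ and every invariant volume bound $v$, the following hold.*

(a) *$C^E(w)\subset C_*(w)$ for every $w$, and $C^E$ has coverage probability exactly $\gamma$ at every parameter value. Hence $C^E$ and $C_*$ are minimax.*

(b) *Under* (R), *$\mu(C^E(w))<v(w)$ for every $w$.*

(c) *Under* (R), *$P_\Sigma\{\Sigma\in C_*(w)\}>\gamma$ for every $\Sigma$.*

(d) *Suppose the regions are computed from $\mathcal L$, but $Z$ has any other law that is invariant under $Z\mapsto Z\Gamma$ and under which $w$ is almost surely defined and of rank $p$. Then $C^E$ and $C_I$ still have the same constant coverage probability, and that of $C_*$ is at least as large.*

**PROOF.** (a) Fix $\Sigma$ and put $\Gamma=\Gamma(\Sigma)$. By Lemma 2(a), $h_*\le h_\Gamma$ everywhere, with equality at $\Sigma$. So $h_*(\Sigma')\ge h_*(\Sigma)$ implies $h_\Gamma(\Sigma')\ge h_\Gamma(\Sigma)$, and

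$$R_*(\Sigma;w)\le R_{\Gamma(\Sigma)}(\Sigma;w)\qquad\text{for all }\Sigma\text{ and }w.\tag{2.9}$$

This proves the inclusion, so both regions obey the volume bound. Since $\Gamma(\Sigma)$ does not depend on the data, (2.6) gives the coverage of $C^E$. Minimaxity follows from Proposition 1(a).

(b) We may assume that $C^E(w)$ is nonempty. Let $c$ be the infimum of $h_*$ over it. Choose $\Sigma_j\in C^E(w)$ with $c_j=h_*(\Sigma_j)\to c$. After passing to a subsequence, $\Gamma_j=\Gamma(\Sigma_j)\to\Gamma_0$.

By (2.8), $\mu\{h_{\Gamma_j}\ge c_j\}\le v(w)$. Fatou's lemma gives $\mu\{h_{\Gamma_0}>c\}\le v(w)$. Since $C^E(w)\subset\{h_*\ge c\}$, the claim follows from Lemma 2(b).

(c) By orthogonal equivariance we may assume that the true value $\Sigma_0$ lies in $\mathcal N_I$. In view of (2.9) and the positivity of $\mathcal L$, it suffices to show that

$$\mathcal E=\{w:R_*(\Sigma_0;w)\le v(w)<R_I(\Sigma_0;w)\}$$

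is not a null set. Fix a regular $w$ and write $v=v(w)$. For $b\in B$ put

$$r(b)=R_I(\Sigma_0;b^{-1}\cdot w),\qquad r_*(b)=R_*(\Sigma_0;b^{-1}\cdot w),\qquad c_b=h_I(b\cdot\Sigma_0;w).$$

The function $\omega=\pi_*/\pi_I$ is continuous, at most one, and equal to one at $\Sigma_0$. By (2.1) and (2.4),

$$r(b)=\mu\{\Sigma:h_I(\Sigma;w)\ge c_b\},\qquad r_*(b)=\mu\{\Sigma:h_I(\Sigma;w)\,\omega(b^{-1}\cdot\Sigma)\ge c_b\}.$$

Since $w$ is regular and $c_b$ is positive and continuous, $r$ is continuous. For $b$ near any $b_0$, the sets defining $r_*(b)$ lie in $\{h_I\ge c_{b_0}/2\}$, which has finite volume. The reverse Fatou lemma therefore shows that $r_*$ is upper semicontinuous.

The set $C_I(w)$ is neither empty nor all of $\Theta$, and $B$ acts transitively. So the open set $\{r>v\}$ is a nonempty proper subset of the connected group $B$. It has a boundary point $b_0$, at which $r(b_0)=v$. Lemma 2(b), applied to the sample $b_0^{-1}\cdot w$, gives $r_*(b_0)<v$. Consequently $r_*<v<r$ on a nonempty open subset of $B$.

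Thus, for almost every $w$, the set $\{b:w\in b\cdot\mathcal E\}$ has positive Haar measure. If $\mathcal E$ were null, every $b\cdot\mathcal E$ would be null, and this would contradict Fubini's theorem.

(d) Relations (2.5) and (2.9) hold for each $w$. The derivation of (2.6) from (2.5) uses only that $g\cdot w$ has parameter $g\cdot\Sigma$ when $w$ has parameter $\Sigma$. This remains true under the new law. □

Proposition 1(b) and Theorem 1 reproduce, for confidence regions, both improvements studied by Kubokawa and Srivastava. Let $C$ be any affine equivariant region with finite positive volume, and take $v(w)=\mu(C(w))$. Under (R),

$$P_\Sigma\{\Sigma\in C\}<P_\Sigma\{\Sigma\in C_I\}<P_\Sigma\{\Sigma\in C_*\}\qquad\text{for every }\Sigma.$$

In Problems II and III neither the regions nor these probabilities depend on $f$.

In two cases there is a closed-form region that gains in coverage and in volume at once. Put $\nu_i=n+p+1-2i$. Let $\tau(u)=u$ in Problem I with normal errors, and $\tau(u)=np\log u$ in Problem II. For $0<\alpha<1$, let $\lambda$ be the $1-\alpha$ quantile of

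$$\tau(V_0+V_1+\dots+V_p)-\sum_{i=1}^p\nu_i\log V_i,\tag{2.10}$$

where $V_0\sim\chi^2_{p(p-1)/2}$ and $V_i\sim\chi^2_{n-i+1}$ are independent.

**COROLLARY 1.** *In these two cases, let $v$ be the constant volume of the triangular region of level $1-\alpha$. The region*

$$C^S=\Big\{\Sigma\in\Theta:\ \tau(\operatorname{tr}\Sigma^{-1}S)-\sum_{i=1}^p\nu_i\log\frac{l_i}{\sigma_i}\le\lambda\Big\}$$

*has volume less than $v$ for every $S$, and coverage probability greater than $1-\alpha$ for every $\Sigma$. In Problem* II *this holds for every $f$.*

**PROOF.** Put

$$\Lambda_\Gamma=\tau(\operatorname{tr}\Sigma^{-1}S)-n\log|\Sigma^{-1}S|-2\log\frac{\pi_\Gamma(\Sigma)}{\pi_\Gamma(S)},$$

and define $\Lambda_*$ in the same way with $\pi_*$. Up to terms free of $\Sigma$, these functions are $-2\log h_\Gamma$ and $-2\log h_*$. Also $C^S=\{\Lambda_*\le\lambda\}$.

In Problem II both functions are unchanged by rescaling $S$, so probabilities may be computed under normality. By Bartlett's decomposition, $\Lambda_\Gamma$ has the law (2.10) at the true parameter. Hence $\{\Lambda_\Gamma\le\lambda\}$ is the region $C_\Gamma$ of level $1-\alpha$. By equivariance its volume $v$ depends on neither $S$ nor $\Gamma$.

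Since $\pi_H(S)=\pi_*(S)$, we have $C_H=\{h_H\ge c\}$ and $C^S=\{h_*\ge c\}$ with the same $c$. Lemma 2(b) gives $\mu(C^S)<v$.

Now fix $\Sigma$ and put $\Gamma=\Gamma(\Sigma)$. On the connected set of matrices $S\in\mathcal P$ with $\pi_\Gamma(S)>\pi_*(S)$, we have $\Lambda_*<\Lambda_\Gamma$. There the relatively closed set $\{S:\Lambda_\Gamma\le\lambda\}$ is contained in the open set $\{S:\Lambda_*<\lambda\}$. The first set has probability $1-\alpha\in(0,1)$, so by connectedness the two cannot coincide. Their difference is nonempty and open, and so has positive probability. □

Under normality the three regions are centered at the classical point estimators. The maximizer of $h_\pi$ is $S/n$ for $\pi=1$ and the James–Stein estimator for $\pi=\pi_I$. For $\pi=\pi_*$, the inequality $\operatorname{tr}\Sigma^{-1}S\ge\sum_il_i/\sigma_i$ shows that the maximum is attained at $H\operatorname{diag}(\hat\sigma_i)H^t$, where $\hat\sigma$ minimizes $\sum_i(\nu_i\log\sigma_i+l_i/\sigma_i)$ subject to $\sigma_1\ge\dots\ge\sigma_p$. This is the Stein–Dey–Srinivasan estimator $H\operatorname{diag}(l_i/\nu_i)H^t$ whenever its eigenvalues are in order. Otherwise it is an order-preserving modification, in the spirit of Sheena and Takemura (1992).

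The last result shows that both reductions in volume can be exponential in $p^2$.

**THEOREM 2.** *Consider Problem* I *with normal errors, and fix $\alpha\in(0,1)$. Let $v^{LR}$ and $v^T$ be the constant volumes for which the likelihood ratio region ($\pi=1$) and the triangular region have level $1-\alpha$.*

(a) *There is a constant $K$, depending only on $\alpha$, such that for $n\ge2p$,*

$$\log\frac{v^{LR}}{v^T}\ge\frac{p(p^2-1)}{12n}-Kp.$$

(b) *Given $\kappa\ge2$ and $\delta\in(0,1)$, there are $a>0$ and $p_0$ with the following property. If $p\ge p_0$, $2p\le n\le\kappa p$ and*

$$l_1\le\kappa l_p,\qquad l_{\lceil3p/4\rceil}\le(1-\delta)\,l_{\lfloor p/2\rfloor},\tag{2.11}$$

*then the region $C^E$ of exact level $1-\alpha$ satisfies $\mu(C^E)\le e^{-ap^2}v^T$.*

The proof is in the Appendix. If, for example, $\Sigma=I$ and $p/n$ has a limit in $(0,1/2)$, then (2.11) holds with probability tending to one for suitable $\kappa$ and $\delta$ [Marchenko and Pastur (1967), Bai and Yin (1993)].

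We do not claim that the new regions are admissible, or that $C^E$ and $C^S$ are nonempty for every sample. The results concern coverage and volume; they do not compare risks under Stein's loss for independent rows.

## APPENDIX

**PROOF OF LEMMA 1.** (a) By Tonelli's theorem and equivariance, the left side of (2.7) equals

$$\int_BP_{bb^t}\{T(w)\in U,\ bb^t\in C(w)\}\,\rho(db)=E_I\big[\rho(UT(w)^{-1})\,1\{I\in C(w)\}\big].$$

Right invariance of $\rho$ gives the result.

(b) Taking $C=\Theta$ and $U$ compact in (2.7) shows that $h_I$ is integrable for almost every $w$.

To exclude ties, identify orthogonal matrices that differ only in the signs of their columns. If $\pi_\Gamma/\pi_{\Gamma'}$ is constant, it equals its value one at $\Sigma=I$. Then $\mathcal N_\Gamma=\mathcal N_{\Gamma'}$ by Lemma 2(a), whose proof does not use the present lemma, and so $\Gamma$ and $\Gamma'$ are identified. Otherwise the ratio is a nonconstant real analytic function, and its level sets are null.

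Now fix $w$. For distinct pairs $(\Gamma,c)$ and $(\Gamma',c')$ with $c,c'>0$, the sets $\{h_\Gamma=c\}$ and $\{h_{\Gamma'}=c'\}$ therefore meet in a null set. Since $\mu$ is $\sigma$-finite, only countably many of these sets have positive volume. As $p\ge2$, countable subsets of $O(p)$ are Haar null. So for almost every $\Gamma$, the function $h_\Gamma(\cdot\,;w)$ has no ties at positive levels. Equivalently, $h_I(\cdot\,;\Gamma^t\cdot w)$ has none.

Absence of ties is a measurable condition, since it says that $\{(\Sigma,\Sigma'):h_I(\Sigma)=h_I(\Sigma')>0\}$ is null for $\mu\times\mu$. The orthogonal group preserves $dw$, so Fubini's theorem completes the proof of (b).

(c) For regular $w$, the function $D(t)=\mu\{h_I\ge t\}$ is finite and continuous on $(0,\infty)$ and tends to zero at infinity. Let $c=\inf\{t>0:D(t)\le v(w)\}$.

If $c=0$, then $C_I(w)=\{h_I>0\}$, which is clearly optimal. Under (R) this case cannot occur, because $\mu(\Theta)=\infty$.

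If $c>0$, then $C_I(w)=\{h_I\ge c\}$ has volume $v(w)$. For any $C$ with $\mu(C)\le v(w)$,

$$\int_{C_I}h_I\,d\mu-\int_Ch_I\,d\mu\ge\int_{C_I\triangle C}|h_I-c|\,d\mu .$$

This gives optimality. It also gives uniqueness, since $\{h_I=c\}$ is null. □

**PROOF OF THEOREM 2.** Let

$$\varphi(\Sigma;S)=\text{const}\cdot|\Sigma^{-1}S|^{n/2}\exp(-\tfrac12\operatorname{tr}\Sigma^{-1}S)$$

be the Wishart density of $S$ with respect to $\mu$, and put $\varphi_\Gamma=\varphi\,\pi_\Gamma(\Sigma)/\pi_\Gamma(S)$. For fixed $S$, each of $\varphi$ and $\varphi_\Gamma$ is a probability density in $\Sigma$. Moreover, the law of its own value under that density equals its sampling law.

For $\varphi$, these facts follow from the invariance of $\mu$ under congruence and inversion. For $\varphi_I$, apply the calculation of Lemma 1(a) with $S$ as the data and $C=\{\varphi_I\in\mathcal D\}$, where $\mathcal D$ is a Borel set. The integral $\int_C\varphi_I\,d\mu$ does not depend on $S$, so it equals $P_I\{\varphi_I(I;S)\in\mathcal D\}$. Rotation gives the case of general $\Gamma$.

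(a) By Bartlett's decomposition, $-\log\varphi$ and $-\log\varphi_I$ have the laws of

$$X=\text{const}+\tfrac12V_0+\tfrac12\sum_{i=1}^p(V_i-b_i\log V_i),$$

with the same constant, and with $b_i=n$ and $b_i=\nu_i$ respectively. Put $n_i=n-i+1$, so that $n_i\ge p$ and $|n_i-b_i|\le p$. Let $\psi$ be the digamma function. Since $\psi'(u)\le u^{-1}+u^{-2}$,

$$\operatorname{Var}(V_i-b_i\log V_i)=2n_i-4b_i+b_i^2\psi'(n_i/2)\le\frac{2(n_i-b_i)^2}{n_i}+\frac{4b_i^2}{n_i^2}\le2p+16.$$

Hence $\operatorname{Var}X=O(p^2)$.

Each region has the form $\{X\le t\}$ and has mass $1-\alpha$ under the density $e^{-X}$. By Chebyshev's inequality, $t=EX+O(p)$, and at least half of this mass lies where $X\ge EX-O(p)$. The constants depend only on $\alpha$. The volume $v$ of the region is therefore at most $e^t$ and at least $\frac12(1-\alpha)e^{EX-O(p)}$. Thus

$$\log v=EX+O(p)=t+O(p).\tag{A.1}$$

The difference between the two values of $EX$ is

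$$\sum_i\frac{p+1-2i}2\,\psi\Big(\frac{n_i}2\Big)=\frac12\sum_{i<j}\Big\{\psi\Big(\frac{n_i}2\Big)-\psi\Big(\frac{n_j}2\Big)\Big\}\ge\frac1{2n}\sum_{i<j}(j-i)=\frac{p(p^2-1)}{12n},$$

where we used $\psi'(u)\ge1/u$. This proves (a).

(b) Let $t$ be the threshold of the triangular region, so that $e^t\le v^Te^{O(p)}$ by (A.1). Then

$$C^E=\Big\{\Sigma:\varphi(\Sigma;S)\frac{\pi_*(\Sigma)}{\pi_{\Gamma(\Sigma)}(S)}\ge e^{-t}\Big\}.$$

For $\varepsilon\in(0,1)$, to be chosen below, put $\mathcal G=\{\Gamma:\pi_\Gamma(S)\le e^{\varepsilon p^2}\pi_*(S)\}$. We divide $C^E$ according to whether $\Gamma(\Sigma)\in\mathcal G$.

If $\Sigma\in C^E$ and $\Gamma(\Sigma)\notin\mathcal G$, then $\varphi_H\ge\varphi\,\pi_*(\Sigma)/\pi_*(S)\ge e^{\varepsilon p^2-t}$. Since $\varphi_H$ is a probability density, this part of $C^E$ has volume at most $e^{t-\varepsilon p^2}$.

For the other part, use the bounds

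$$\pi_*(\Sigma)\le1,\qquad\frac1{\pi_\Gamma(S)}\le\prod_{i<j}\Big(\frac{l_i}{l_j}\Big)^{1/2}\le\kappa^{p^2/4},\qquad\varphi(\Sigma;S)\le\kappa^{np/2}\varphi(\Sigma;l_pI).$$

The probability density $\varphi(\cdot\,;l_pI)$ is orthogonally invariant. Under it, the event $\Gamma(\Sigma)\in\mathcal G$ has probability equal to the Haar probability $P(\mathcal G)$. With $M=(\kappa/2+1/4)\log\kappa$, Markov's inequality gives

$$\mu(C^E)\le e^t\big\{e^{-\varepsilon p^2}+e^{Mp^2}P(\mathcal G)\big\}.\tag{A.2}$$

It remains to bound $P(\mathcal G)$. For $\Gamma\in\mathcal G$, the nonnegative numbers $\log\{l_1\cdots l_k/|(\Gamma^tS\Gamma)_k|\}$ have sum at most $\varepsilon p^2$. If $p\ge20$, one of them with $p/4\le k\le p/2$ is at most $5\varepsilon p$.

For such a $k$, let $Q$ consist of the first $k$ columns of $H^t\Gamma$. Let $Q_{\mathcal J}$ consist of its rows indexed by $\mathcal J=\{i:i\ge3p/4\}$. By (2.11), every $k$-subset $\mathcal I$ of $\{1,\dots,p\}$ satisfies

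$$\prod_{i\in\mathcal I}l_i\le l_1\cdots l_k\,(1-\delta)^{|\mathcal I\cap\mathcal J|}.$$

Applying the Cauchy–Binet formula twice, we obtain

$$\frac{|(\Gamma^tS\Gamma)_k|}{l_1\cdots l_k}\le|I-\delta Q_{\mathcal J}^tQ_{\mathcal J}|\le\exp(-\delta\|Q_{\mathcal J}\|_F^2).$$

Hence $\|Q_{\mathcal J}\|_F^2\le5\varepsilon p/\delta$.

For fixed $k$ and Haar distributed $\Gamma$, we may write $Q=Y(Y^tY)^{-1/2}$, where $Y$ is a $p\times k$ standard normal matrix. Then $Q$ is independent of $Y^tY$. Since $E\|Y\|_{\rm op}\le2\sqrt p$, the event $\|Y\|_{\rm op}^2\le16p$ has probability at least $1/2$. On this event $\|Y_{\mathcal J}\|_F^2\le16p\|Q_{\mathcal J}\|_F^2$. Therefore

$$P\{\|Q_{\mathcal J}\|_F^2\le5\varepsilon p/\delta\}\le2P\{\chi_d^2\le80\varepsilon p^2/\delta\},\qquad d=k|\mathcal J|\ge p^2/16.$$

Use the Chernoff bound $P\{\chi^2_d\le ud\}\le(eu)^{d/2}$ and sum over $k$. Provided $1280e\varepsilon<\delta$, this gives

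$$P(\mathcal G)\le2p\,(1280e\varepsilon/\delta)^{p^2/32}.$$

Choose $\varepsilon$, depending only on $\kappa$ and $\delta$, so that the right side is at most $2pe^{-(M+1)p^2}$. Then (A.2) yields $\mu(C^E)\le v^Te^{-\varepsilon p^2/2}$ for all sufficiently large $p$. □
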